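\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sign}

\title{A One-Inequality Proof for Guarding a Translating Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Das and Shishika on guarding a
translating segment with an attached Defender. As in their work, the
segment slides along its own line, the Attacker is faster than the
segment, and the Defender can outrun the Attacker along that line in both
directions. The proof uses one Cauchy--Schwarz inequality, which compares
an arbitrary Attacker path with a straight one. The inequality yields the
optimal heading for an infinite Target, and a second application shows
when the Attacker should aim at an endpoint. No adjoint variables or
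Hamilton--Jacobi--Isaacs equation are needed. We obtain the equilibrium
feedback strategies, the Value of the miss-distance game, and the winning
regions, with guarantees against all measurable controls. Two auxiliary
formulas in the original statement are corrected.
\end{abstract}

\section{INTRODUCTION}

Pursuit-evasion games describe how one agent should act when another is
working against it. In many of them a third object is at stake. It may be
an agent that cooperates with its Defender \cite{Garcia}, or a region that
an Attacker wishes to enter, as in the Target Guarding problem of Isaacs
\cite{Isaacs}.

When the Defenders move freely, the usual tool is the set of points that
the Attacker can reach first. For convex Targets this approach is
developed in \cite{LeeBakolas} and justified through the
Hamilton--Jacobi--Isaacs (HJI) equation in \cite{FuLiu}. Ivanov and
Koshkin \cite{Ivanov} treat a discrete-time version using hyperplanes that
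support this set.

In \emph{perimeter-defense} games the Defender is confined to the boundary
of the Target. Stationary Targets were studied by Shishika and Kumar
\cite{ShishikaKumar} and by Lee, Shishika and Kumar \cite{LeeShishika},
who rate a breaching point by the difference between the players' travel
times to it. We borrow that idea.

Das and Shishika \cite{DasShishika} let the Target be a translating
segment. They treat the infinite line through a Hamiltonian, adjoint
equations and transversality conditions. Their main result, Theorem~2 of
that paper, covers the finite segment. Its proof argues that the Attacker
should deviate as little as possible from the infinite-line heading, but
does not compare the resulting path with all competing paths. A sequel
\cite{Sequel} treats a broader game, including a payoff for the
Defender-winning case, which we do not consider. It also builds on the
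infinite-line solution.\footnote{As we recall it, \cite{Sequel} combines
first-order conditions with an HJI verification. We have not rechecked its
full text, and the corrections below refer only to the July 2022 version of
\cite{DasShishika}.}

This paper proves the main theorem of \cite{DasShishika}, under its
original assumptions, from a single linear inequality. The inequality
expresses a classical fact, namely that travel time in a uniform current
(Zermelo's problem \cite{Zermelo}) is convex and so lies above its
tangents. We prove it directly. The strategies and the Value are due to Das
and Shishika. Our contributions are:
(i) a derivation of the infinite-line heading as the zero of one
coefficient in the inequality;
(ii) a proof of endpoint optimality from the sign of the same coefficient;
and (iii) a direct verification of both saddle-point inequalities, which
also covers paths that go around the Target.

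\section{PROBLEM FORMULATION}

We work in the frame of the Target, which moves in the positive $x$
direction at constant speed $v_T\ge0$. In this frame the Target is
$I\times\{0\}$, where $I=[0,L]$, or $I=\RR$ in Section~\ref{sec:inf}. The
Defender is at $(x_D,0)$ with $x_D\in I$, the Attacker is at $(x_A,y_A)$,
and
\begin{equation}\label{eq:dyn}
\begin{aligned}
\dot x_D&=w_D,\qquad |w_D|\le1,\\
(\dot x_A,\dot y_A)&=(v_A\cos\phi_A-v_T,\ v_A\sin\phi_A).
\end{aligned}
\end{equation}
Here $\phi_A$ is the heading in the inertial frame, and both controls are
measurable. A command that would take the Defender off the Target leaves it
at the endpoint.

Write $(x,y)$ and $d$ for the initial values of $(x_A,y_A)$ and $x_D$. The
assumptions are those of \cite{DasShishika}:
\begin{itemize}\setlength{\itemindent}{1em}
\item[\textbf{A1})] $v_A>v_T$.
\item[\textbf{A2})] $v_A<1-v_T$.
\item[\textbf{A3})] $y<0$. (The case $y>0$ is its mirror image.)
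\end{itemize}
The Defender wins as soon as $x_D=x_A$, so we take $x\ne d$. The Attacker
wins if it reaches the Target strictly before such an alignment. Put
\[
X=x-d,\quad Y=y,\quad \lambda=\sgn X,\quad \rho=1+\lambda v_T .
\]
By (A2), $\rho>v_A$.

\subsection{Game of Degree}

If the Attacker wins at time $t_f$, the payoff is the miss distance
\[
J=|x_A(t_f)-x_D(t_f)|>0 .
\]
The Attacker maximizes $J$ and the Defender minimizes it. We set $J=0$ for
all other plays, including those that never end. This lets us treat the
Game of Kind at the same time.

Write $V^+=\max\{V,0\}$. Strategies $w^\circ,\phi^\circ$ form an
\emph{equilibrium with Value $V^+$} if
\begin{equation}\label{eq:saddle}
J(w^\circ,\phi_A)\le V^+\le J(w_D,\phi^\circ)
\end{equation}
for all controls $w_D$ and $\phi_A$. These bounds then hold against any
opposing strategy that generates a control, whatever information it uses.
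They imply that the Attacker can force a win if $V>0$, and that the
Defender can prevent one if $V\le0$.

\section{INFINITE LENGTH TARGET}\label{sec:inf}

The two lemmas of this section apply to both choices of $I$.

\subsection{A Comparison Inequality}

Call $(s,t)$ an \emph{arrival} if some control takes the Attacker from
$(x,y)$ to $(s,0)$ at time $t$, with the stopping rules ignored. Its
\emph{lead} is
\[
G(s,t)=\lambda(s-d)-t .
\]
A \emph{straight run} is a constant heading $\phi$ with $\sin\phi>0$. Its
arrival $(b,\tau)$ is given by
\begin{equation}\label{eq:run}
\tau=\frac{-y}{v_A\sin\phi},\qquad b=x+(v_A\cos\phi-v_T)\tau .
\end{equation}
Substituting, we find that its lead $V(\phi):=G(b,\tau)$ is
\begin{equation}\label{eq:V}
V(\phi)=\lambda\Big(X-\frac Ym\Big),\quad
m=\frac{v_A\sin\phi}{v_A\cos\phi-\lambda-v_T}.
\end{equation}
The denominator of $m$ is nonzero by (A2). This is the expression for the
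Value used in \cite{DasShishika}.

\begin{lemma}\label{lem:cmp}
Let $\phi$ be a straight run with arrival $(b,\tau)$. Then every arrival
$(s,t)$ satisfies
\begin{equation}\label{eq:cmp}
G(s,t)-V(\phi)\le\kappa(\phi)\,(s-b),
\end{equation}
where
\[
\kappa(\phi)=\frac{\lambda v_A-\rho\cos\phi}{v_A-v_T\cos\phi}.
\]
\end{lemma}

\begin{proof}
Let $n=(\cos\phi,\sin\phi)$. In the inertial frame, the two paths have
displacements
\[
p=(s-x+v_Tt,\,-y),\quad q=(b-x+v_T\tau,\,-y),
\]
with $\|p\|\le v_At$ and $q=v_A\tau n$. By Cauchy--Schwarz,
$n\cdot(p-q)\le v_A(t-\tau)$, that is,
\[
(s-b)\cos\phi\le(v_A-v_T\cos\phi)(t-\tau).
\]
The factor $v_A-v_T\cos\phi$ is positive by (A1). Dividing by it and
inserting the resulting lower bound on $t-\tau$ into
$G(s,t)-V(\phi)=\lambda(s-b)-(t-\tau)$ gives \eqref{eq:cmp}.
\end{proof}

\subsection{Equilibrium Strategies}

The next lemma reduces the game to a comparison of leads.

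\begin{lemma}\label{lem:game}
Let $\phi$ be a straight run whose arrival $(b,\tau)$ has $b\in I$, and let
$V=V(\phi)$. Suppose that $G(s,t)\le V^+$ for every arrival with $s\in I$.
Then the constant controls $\lambda$ and $\phi$ satisfy
\eqref{eq:saddle}.
\end{lemma}

\begin{proof}
Suppose the Defender plays $\lambda$ and the Attacker wins at $(s,0)$ at
time $t$. No alignment has occurred, so $J=\lambda(s-x_D(t))>0$. The
Defender is thus still short of $s\in I$, and no endpoint has stopped it.
Hence $x_D(t)=d+\lambda t$ and $J=G(s,t)\le V^+$. If the Attacker does not
win, then $J=0\le V^+$.

Now suppose the Attacker plays $\phi$. Since $J\ge0$, we may assume $V>0$.
For any Defender control,
\[
\lambda\big(x_A(t)-x_D(t)\big)\ge\lambda\big(x_A(t)-d\big)-t .
\]
The right side is affine in $t$. It equals $|X|>0$ at $t=0$ and $V>0$ at
$t=\tau$, so it is positive in between. The Attacker therefore reaches
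$(b,0)$ without alignment, and $J\ge V$.
\end{proof}

\begin{theorem}[Infinite-Length Target]\label{thm:inf}
Assume (A1)--(A3), $X\ne0$ and $I=\RR$. The strategies $w_D^*=\sgn X$ and
\begin{equation}\label{eq:star}
(\cos\phi^*,\sin\phi^*)=\frac1\rho\Big(\lambda v_A,\sqrt{\rho^2-v_A^2}\Big)
\end{equation}
form an equilibrium with Value $V(\phi^*)^+$, where
\begin{equation}\label{eq:Vinf}
V(\phi^*)=|X|+\frac{\sqrt{\rho^2-v_A^2}}{v_A}\,Y .
\end{equation}
\end{theorem}

\begin{proof}
The heading \eqref{eq:star} makes $\kappa$ vanish, so Lemma~\ref{lem:cmp}
gives
\begin{equation}\label{eq:best}
G(s,t)\le V(\phi^*)\quad\text{for every arrival }(s,t).
\end{equation}
Now apply Lemma~\ref{lem:game}. The sign of $x_A-x_D$ cannot change before
the game ends, so the feedback strategies coincide with the constant
controls. Formula \eqref{eq:Vinf} is \eqref{eq:V} evaluated at $\phi^*$.
\end{proof}

\section{FINITE LENGTH TARGET}

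Let $I=[0,L]$. By \eqref{eq:run}, the heading $\phi^*$ takes the Attacker
to $B=(x_B,0)$, where
\begin{equation}\label{eq:xB}
x_B=x-\frac{v_A\cos\phi^*-v_T}{v_A\sin\phi^*}\,y .
\end{equation}
The Defender runs toward the endpoint $E=(x_E,0)$, where
$x_E=(1+\lambda)L/2$.

The Attacker's velocities in \eqref{eq:dyn} form a circle with center
$(-v_T,0)$ and radius $v_A$. By (A1) the origin is inside this circle, so
each ray from the origin meets it exactly once. Hence exactly one straight
run $\phi^E$ ends at $E$. Explicitly, if $(\cos\psi,\sin\psi)$ is the unit
vector from $(x,y)$ toward $E$, then
\begin{align}
(\cos\phi^E,\sin\phi^E)&=\frac{1}{v_A}
 \big(\hat v\cos\psi+v_T,\ \hat v\sin\psi\big),\label{eq:phiE}\\
\hat v&=-v_T\cos\psi+\sqrt{v_A^2-v_T^2\sin^2\psi}.\label{eq:vhat}
\end{align}

\begin{theorem}[Finite-Length Target]\label{thm:fin}
Assume (A1)--(A3), $X\ne0$ and $I=[0,L]$. The state feedback strategies
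\[
w_D^\star=\sgn X,\qquad
\phi^\star=\begin{cases}
\phi^*,&\text{if }x_B\in[0,L],\\
\phi^E,&\text{otherwise,}
\end{cases}
\]
form an equilibrium with Value $V^+$, where $V=V(\phi^\star)$ is given by
\eqref{eq:V}. In particular, the Attacker can force a win exactly when
$V>0$, and the Value is then $V$.
\end{theorem}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:game} for the straight run
$\phi^\star$ chosen at the initial state.

\emph{Case 1: $B$ is on the Target.} The hypothesis follows from
\eqref{eq:best}.

\emph{Case 2: $B$ is beyond $E$,} that is, $\lambda(x_B-x_E)>0$. Write
$\kappa=\kappa(\phi^E)$. By \eqref{eq:best}, and then by \eqref{eq:cmp}
for the run $\phi^E$ and the arrival of $\phi^*$,
\[
0\le V(\phi^*)-V(\phi^E)\le\kappa\,(x_B-x_E).
\]
Thus $\lambda\kappa\ge0$. Every $s\in[0,L]$ has $\lambda(s-x_E)\le0$, so
for every arrival on the Target, \eqref{eq:cmp} gives
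\[
G(s,t)-V(\phi^E)\le\kappa\,(s-x_E)\le0 .
\]

\emph{Case 3: $B$ is beyond the other endpoint.} Then $\lambda(x_B-d)<0$,
so $V(\phi^*)<0$. By \eqref{eq:best} every lead is negative, including
$V$, and the hypothesis holds with $V^+=0$.

This proves \eqref{eq:saddle} for the constant controls. It remains to see
that the feedback laws generate them. For the Defender this holds because
$\lambda$ is constant during play. For the Attacker only $V>0$ matters,
since $J\ge0$, so we are in Case 1 or 2.

Let $(b,\tau)$ be the arrival of the run. The expression \eqref{eq:xB} is
linear in the Attacker's position and equals $b$ at $(b,0)$. Along the run,
$x_B-b$ is therefore its initial value times $1-t/\tau$. So the same case
persists, and the feedback returns the same heading throughout.

Finally, $V>0$ gives $\lambda(b-d)>0$, so $b$ is not the endpoint opposite
$E$. The only switching surface that the run can touch is thus $B=E$, where
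the two smooth branches $\phi^*$ and $\phi^E$ agree. The feedback is
therefore locally Lipschitz along the run for $t<\tau$, and the run is its
only trajectory.
\end{proof}

Theorem~\ref{thm:fin} also settles the Game of Kind. The winning regions
are $\mathcal R_A=\{V>0\}$ and $\mathcal R_D=\{V\le0\}$, and the critical
states form the Barrier $\{V=0\}$ of \cite{DasShishika}.

\begin{remark}\label{rem:fix}
Theorem~\ref{thm:fin} is Theorem~2 of \cite{DasShishika} with two
auxiliary formulas repaired.
\begin{enumerate}
\item There, as here, $B$ is defined as the point reached by following
$\phi^*$. The printed formula, however, uses the inertial slope
$\tan\phi^*$ and so omits the term $-v_T$ in \eqref{eq:xB}.
\item The speed $\hat v$ is printed in two forms. The first is
\eqref{eq:vhat}. The second has a plus sign under the radical, where a
minus sign is needed.
\end{enumerate}
The examples below show that both repairs are necessary.
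\end{remark}

\section{NUMERICAL EXAMPLES}

We evaluate the formulas for the parameters used in \cite{DasShishika}:
$v_A=0.6$, $v_T=0.35$, $L=1$ and $d=0.5$. The proofs do not depend on
these computations.

\subsection{Attacker Winning Scenario}

Let $(x,y)=(0,-0.15)$. Then $\lambda=-1$ and $x_B<0$, so the Attacker aims
at $E=(0,0)$. Here $\hat v=\sqrt{0.2375}$ and
$V=0.5-0.15/\hat v\approx0.1922$. This agrees with the Value reported in
\cite{DasShishika} for the mirror-image state. A plus sign under the
radical would give $0.284$.

Next let $(x,y)=(0.25,-0.1)$, so that
$(\cos\phi^*,\sin\phi^*)=(-12/13,\,5/13)$. The inertial slope would give
$x_B=0.01$ and a Value of $5/24\approx0.2083$. In fact \eqref{eq:xB} gives
$x_B=-17/120$, so $\phi^*$ misses the Target. The run to $E$ takes time
$\tau\approx0.2957$, the positive root of
$(0.35\tau-0.25)^2+0.01=0.36\tau^2$. The true Value is
$0.5-\tau\approx0.2043$.

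\subsection{Defender Winning Scenario}

Let $(x,y)=(0.75,-0.2)$. Then $\lambda=1$ and $x_B\approx0.719$ lies in
$[0,1]$. Formula \eqref{eq:Vinf} gives $V\approx-0.1531$, again in
agreement with \cite{DasShishika}. Every arrival has a negative lead, so by
running to the right the Defender prevents a breach along any path.

\section{CONCLUSIONS}

Under (A1)--(A3), the game of guarding a translating segment reduces to
maximizing the Attacker's lead, and the single inequality \eqref{eq:cmp}
solves that problem. Its coefficient vanishes at the infinite-line heading.
When that heading overshoots the endpoint $E$, the sign of the coefficient
shows that aiming at $E$ is optimal. It would be interesting to know
whether a similar comparison handles curved or maneuvering Targets.

\end{document}
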